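# Identifying Nondegenerate Analytic Influence Networks from One Influencer and One Sensor

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines what an influencing node can learn about a hidden network of target nodes. Each target has an unknown drift and reacts to each neighbor along their relative position, through an unknown scalar gain that may differ between edges. We assume that node states have dimension at least two, all functions are analytic, influence can reach every target, and the gains satisfy a nondegeneracy condition. For distinct initial states, this condition holds for generic gains and for all bounded nonconstant radial gains. We prove that the record of one unknown scalar sensor, taken under an explicit probing input of arbitrarily small amplitude and duration, has exactly one smallest analytic model. That model is the true network after merging the nodes that a Weisfeiler–Leman test cannot separate and deleting those that do not affect the sensor. Its graph, gains, drifts, states, and sensor are all determined. For general nondegenerate pairwise couplings in any dimension, the graph is still determined if every target affects the sensor and no two targets are in generalized synchrony. For the scalar-gain model, finitely many sufficiently accurate samples recover the reduced graph exactly, given a compact search space that contains the reduced network.

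## I. Introduction

In herding, crowd guidance, and opinion dynamics, a few actuated nodes must act on many others through interactions that they do not control. The influencing nodes seldom know these interactions. They may not know which targets respond to which, or even how many targets there are. Any model must then be learned from their own motion and a small number of measurements.

Adaptive methods for indirect influence estimate the unknown dynamics online [1], [2]. Gardenswartz, Fallin, Nino, and Dixon [1] consider a target with an unstructured drift, on which each influencer acts along their relative position through an unstructured scalar gain. They estimate the dynamics with a graph neural network (GNN). Since GNNs are limited by the Weisfeiler–Leman (WL) test [3], they assume that the function being learned respects this limit. They also assume a strictly convex loss so that the ideal weights are unique, and they leave multiple targets for future work. Their analysis concerns ultimate error bounds and does not address what the data determine. It is therefore natural to ask how much of a network of targets can be learned, and whether the WL limit belongs to the architecture or to the problem.

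Existing identification results need considerable access or prior knowledge. For identical linear single-input single-output nodes, identifying an arbitrary weighted graph requires measuring every node or exciting every node [4, Theorem 5]. The nonlinear identifiability conditions in [5], [6] take the graph as known. The graph is recovered from aggregate measurements in [7], using a family of prepared initial conditions, and probing at one node is used in [8] to estimate the number of nodes. The closest uniqueness theorems state that, under genericity conditions, the full input-output map of a neural network with a known activation determines its weights [9], [10]. For a generic but known vector field, observing one node distinguishes trajectories [11].

Several established ideas bear on the problem. Minimal analytic realizations are unique up to a diffeomorphism [12], but that diffeomorphism may mix all nodes and need not preserve the graph. A single input can distinguish all distinguishable analytic systems [13]. Balanced partitions give invariant subspaces and quotient networks [14], and the coarsest one is found by color refinement [15], [16]. Finally, control can be propagated edge by edge through certain oscillator networks [17], [18]. Our induction follows this last pattern.

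This work shows that one influencer and one sensor suffice. Consider the interaction model of [1] on an arbitrary directed graph, in dimension at least two, with analytic functions, nondegenerate gains, and every target reachable from an influencer. We prove that one short record determines the WL quotient of the part of the network that affects the sensor (Theorem 5.4). No other information about the network is contained in the record. Competing models need only be analytic and of the same form. The main step shows that a nondegenerate edge leaves its receiving node either free to move or a function of exactly one other node. The directional form of the interaction in [1] then forces those two nodes to coincide. We also give a version for general pairwise couplings (Theorem 5.7) and a guarantee for noisy samples over a compact search space (Theorem 5.9).

## II. Preliminaries

### A. Notation

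Let $[m]\triangleq\{1,\dots,m\}$, and let $\mathbf e_j$ be the $j$th standard basis vector. *Analytic* means real analytic, on the whole space unless a domain is named. Submanifolds are embedded and analytic.

For $z=(z_1,\dots,z_m)\in(\mathbb R^n)^m$ and $J\subseteq[m]$, let $z_J\triangleq(z_j)_{j\in J}$, and let $\partial_j$ denote the Jacobian with respect to $z_j$. A submanifold $\mathcal M\subseteq(\mathbb R^n)^m$ is *regular* if every projection $z_J$ has constant rank on it. The coordinate $z_j$ is *free* on $\mathcal M$ if every vector that moves $z_j$ alone is tangent to $\mathcal M$ at every point. In that case $\mathcal M$ is locally the product of an open set of values of $z_j$ and a submanifold of the other coordinates. Several free coordinates jointly range over an open set.

### B. Graphs

Let $G=(V,E)$ be a finite directed graph without loops, where $(b,a)\in E$ means that $b$ acts on $a$. Let $\mathcal N_a\triangleq\{b:(b,a)\in E\}$. The classes of a partition $\pi$ of $V$ are called *cells*. Let $\Delta_\pi\subseteq(\mathbb R^n)^V$ be the subspace of states that are constant on each cell. Its coordinates are the common values $z_C$, $C\in\pi$.

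### C. Nondegenerate Couplings

A *coupling* is an analytic map $F:\mathbb R^n\times\mathbb R^n\to\mathbb R^n$. The value $F(z,s)$ is the velocity given to a node at $z$ by a neighbor at $s$. A *gain* is an analytic scalar function $g(z,s)$, and it defines the coupling $g(z,s)(z-s)$.

**Definition 2.1.** A coupling $F$ is *nondegenerate* if

1. $F(z,\cdot)$ is nonconstant for every $z$, and
2. for every nonconstant analytic curve $z(\tau)$ and every nowhere zero analytic curve $p(\tau)$ on an open interval, the functions $p(\tau)^\top F(z(\tau),\cdot)$ span an infinite-dimensional space.

A gain is nondegenerate if its coupling is.

By analyticity, neither condition changes if $s$ is restricted to a nonempty open set. Linear, polynomial, and Kuramoto couplings are degenerate.

**Proposition 2.2.** For $n\ge2$, the following gains are nondegenerate:

- (a) $\gamma(z-s)$, where $\gamma$ is analytic, radial, bounded, and nonconstant;
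- (b) $\gamma(z-s)$, where $\gamma\not\equiv0$ is analytic and $\gamma(r)r$ is integrable on $\mathbb R^n$;
- (c) every gain in a residual subset of the real entire functions, with the topology of locally uniform convergence on $\mathbb C^{2n}$.

*Proof.* Write $K(r)\triangleq\gamma(r)r$. For (a) and (c) we prove the stronger property
$$\sum_{l\in[k]}g(z_l,\cdot)\,p_l^\top(z_l-\cdot)\not\equiv0 \tag{1}$$
for all $k\ge1$, all distinct $z_l$, and all nonzero $p_l$.

(a) We have $K=\nabla W$ for a radial $W$ of at most quadratic growth. If $W$ were a polynomial, $\gamma$ would be a bounded polynomial and hence constant. So the rotation-invariant support of the Fourier transform $\widehat W$ contains a sphere of radius $\rho>0$. If (1) fails, then $\mu\widehat W=0$, where
$$\mu(\xi)\triangleq\sum_l(p_l^\top\xi)\exp(\mathrm iz_l^\top\xi).$$
Thus $\mu$ vanishes on that sphere. Choose orthonormal $e,e'$ such that all $p_l^\top e$ are nonzero and all $z_l^\top e$ are distinct. The entire function $\vartheta\mapsto\mu(\rho e\sin\vartheta+\rho e'\cos\vartheta)$ is zero. At $\vartheta=-\mathrm it$ with $t\to\infty$, its $l$th term has modulus comparable to $\exp(t+\rho z_l^\top e\sinh t)$. One term dominates the others, which is a contradiction.

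(b) Condition 1 is clear. If condition 2 fails, then $p(\tau)^\top K(z(\tau)+\cdot)=\sum_kc_k(\tau)v_k$ for finitely many linearly independent integrable functions $v_k$. Evaluating at finitely many points shows that the $c_k$ are analytic. Taking Fourier transforms gives
$$\exp(\mathrm i\xi^\top z(\tau))\,p(\tau)^\top\widehat K(\xi)=\sum_kc_k(\tau)\widehat v_k(\xi).$$
Let $\mathbb K$ be the field generated over $\mathbb C$ by the $c_k$ and the components of $p$. The set of $\xi$ with $\exp(\mathrm i\xi^\top z)\in\mathbb K$ is an additive group. For a fixed $\tau_0$, it contains the nonempty open set where $p(\tau_0)^\top\widehat K\ne0$, so it is all of $\mathbb R^n$.

Choose $\eta$ with $\eta^\top z$ nonconstant, and choose rationally independent reals $\lambda_1,\lambda_2,\dots$. The functions $\exp(\mathrm i\lambda_k\eta^\top z)$ are algebraically independent, because distinct exponentials are linearly independent on an interval. A finitely generated field cannot contain them all.

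(c) Fix $k$ and a compact set of admissible tuples $(z_l,p_l)_{l\in[k]}$. The gains satisfying (1) on this set form an open set. By Baire's theorem, it suffices to show that this open set is dense.

Choose $m=2kn+n+1$ points $s_\nu$, no $n+1$ of which lie on a hyperplane. For each tuple, at least $2kn+1$ of them satisfy $p_1^\top(z_1-s_\nu)\ne0$. Perturb $g$ by a polynomial $P$ of degree at most $km$. Such polynomials interpolate arbitrary values at the points $(z_l,s_\nu)$. Hence failure of (1) for $g+P$ imposes at least $2kn+1$ independent affine conditions on $P$, which depend smoothly on the $2kn$ parameters of the tuple. The exceptional $P$ therefore form a null set. ∎

## III. Problem Formulation

In this section, the single target of [1] is replaced by an unknown network of targets that also act on one another.

### A. System Dynamics

Let $V=L\cup T$, where $L$ is a set of $N\ge1$ influencing nodes and $T$ is a disjoint set of targets. Node $a$ has state $x_a\in\mathbb R^n$. Write $x\triangleq(x_a)_{a\in V}$ and $y\triangleq(x_i)_{i\in L}$. The influencers obey
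$$\dot y=f(x)+u, \tag{2}$$
where $u\in\mathbb R^{nN}$ is the control input and $f$ is unknown and continuous. Each target $a\in T$ obeys
$$\dot x_a=X_a(x)\triangleq h_a(x_a)+\sum_{b\ne a}g_{ab}(x_a,x_b)(x_a-x_b). \tag{3}$$
The graph is defined by $(b,a)\in E$ if and only if $a\in T$ and $g_{ab}\not\equiv0$. Let $X$ be the vector field with target components $X_a$ and zero influencer components.

Apart from $y$, the only measured signal is
$$w=\phi(x)\in\mathbb R^q, \tag{4}$$
where the sensor $\phi$ is also unknown. The case $N=q=1$ is allowed. For example, $w$ may be an uncalibrated reading of one coordinate of one target. If $f$ is analytic, one may take $w=\dot y-u=f(x)$, so that the influencers measure only their own motion.

A *network* $\Sigma$ consists of the set $T$, the functions $g_{ab}$, $h_a$, $\phi$, and the initial target states. It maps a continuous path $y$ to an output $w$ through (3) and (4). Networks that differ only in the labels of their targets are identified.

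**Assumption 3.1.** The functions $g_{ab}$, $h_a$, and $\phi$ are analytic.

This assumption applies to every network in the paper. The next two are imposed only on the true network.

**Assumption 3.2.** Every target is reached by a directed path from an influencer.

**Assumption 3.3.** If $a\in T$ and $S\subseteq\mathcal N_a$ is a nonempty set of nodes with a common initial state, then $\sum_{b\in S}g_{ab}$ is nondegenerate.

For distinct initial states, Assumption 3.3 says that each edge gain is nondegenerate. It holds for all initial states if the edges share one nondegenerate gain, or if all edge gains are nonnegative and of type (b) in Proposition 2.2.

### B. Learning Objective

Fix any $t_f>0$ for which the true trajectory exists on $[0,t_f]$. The *record* is the pair $(y,w)$ on this interval. A network with the same influencers *reproduces* the record if, when driven by $y$, its trajectory exists on $[0,t_f]$ and its output is $w$. Targets that have no effect can always be added to a model. The objective is therefore to choose $u$ so that the reproducing network with the fewest targets is unique, and to describe that network.

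## IV. Control Synthesis

### A. The Weisfeiler–Leman Reduction

We first identify what no input can reveal. Let $\pi$ be a partition in which every influencer is a singleton, and let $g_{aC}\triangleq\sum_{b\in C}g_{ab}$. If the target $a$ lies in the cell $B$, then on $\Delta_\pi$,
$$X_a=h_a(z_B)+\sum_{C\ne B}g_{aC}(z_B,z_C)(z_B-z_C). \tag{5}$$
The right side of (5) determines $h_a$ and every $g_{aC}$. To see this, first set all $z_C$ equal to $z_B$, and then all but one.

Call $\pi$ *balanced* if targets in a common cell $B$ have the same $h_a$ and the same $g_{aC}$ for all $C\ne B$. Equivalently, they have the same $X_a$ on $\Delta_\pi$. By uniqueness of solutions, a trajectory that meets $\Delta_\pi$ for a balanced $\pi$ lies in it at all earlier and later times.

The WL test used here is color refinement with the gains as edge weights. Begin with each influencer alone and with the targets grouped by $(x_a(0),h_a)$. Repeatedly split each target cell $B$ according to $(g_{aC})_{C\ne B}$. A balanced partition that refines one stage also refines the next, since each $g_{aC}$ is a sum over finer cells. The process therefore stops at the coarsest balanced partition $\pi^*$ with $x(0)\in\Delta_{\pi^*}$. For identical gains, this is the usual refinement with neighbors in a node's own cell left uncounted [15], [16].

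Equation (5) with $\pi=\pi^*$ defines a quotient network on the cells, with gains $g_{BC}\triangleq g_{aC}$ for $a\in B$ and sensor $\phi|_{\Delta_{\pi^*}}$. Define *visible* target cells recursively: $C$ is visible if this sensor depends on $z_C$, or if $g_{BC}\not\equiv0$ for some visible $B\ne C$. Deleting the other target cells gives the *reduced network* $\Sigma^*$. By construction, $\Sigma^*$ has the same output as $\Sigma$ along every path.

If the targets start at distinct states, then $\pi^*$ is discrete. If they also induce a strongly connected subgraph and $\phi$ depends on at least one of them, then $\Sigma^*=\Sigma$.

### B. Control Design

Choose distinct times $t_k\in(0,t_f)$ and indices $j_k\in[nN]$ such that $\{t_k:j_k=j\}$ is dense for every $j$. The input is
$$u(t)=u^0(t)+\epsilon\sum_{k\ge1}2^{-k}\,\mathbf 1_{[t_k,\infty)}(t)\,\mathbf e_{j_k}, \tag{6}$$
where $\epsilon>0$ is arbitrary and $u^0$ is any continuous signal. In particular, $u^0$ may come from a continuous tracking controller.

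Call a continuous path $y$ *rich* if it has one-sided derivatives at every interior time and, for each $j$, the difference $\dot y(t^+)-\dot y(t^-)$ is a nonzero multiple of $\mathbf e_j$ on a dense set of times. Since $f(x(t))+u^0(t)$ is continuous, (2) and (6) produce a rich path for every $f$.

### C. Estimator Design

Fix a rich path $y$ and a tolerance $\delta>0$. Suppose that the path actually followed is continuous and uniformly within $\delta$ of $y$. It may, for example, be smooth. Suppose also that the sensor is sampled at the times $k\delta\le t_f$ with errors of at most $\delta$. A network is *consistent* if, for some continuous path within $\delta$ of $y$, its output is within $\delta$ of every sample.

A *search space* $\mho$ is a set of networks with common bounds $|g_{ab}|\le\overline g$ and $\|h_a\|\le\overline h$ that is compact in the following sense. Every sequence in $\mho$ has a subsequence with a fixed target set whose initial states converge, and whose functions converge locally uniformly, to those of a member of $\mho$. An example is the set of networks of bounded size whose functions are $\tanh$ neural networks of a fixed architecture, with weights and initial states in a compact set.

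The estimate $\widehat\Sigma$ is any consistent member of $\mho$ with the fewest targets and, among those, the fewest edges.

## V. Identifiability Analysis

The first lemma replaces a single trajectory by a manifold on which identities can be differentiated. It shows that a rich path acts as a universal input in the spirit of [13]. The first two lemmas do not use the directional form of the couplings.

**Lemma 5.1.** Let $x$ be the trajectory of a network driven by a rich path, and let $I_0\subseteq(0,t_f)$ be an open interval. There are an open interval $I\subseteq I_0$ and a connected submanifold $\mathcal M\supseteq x(I)$ with the following properties.

- (a) If an analytic function on a connected open set $\mathcal M_1\subseteq\mathcal M$ vanishes on $x(I_1)\subseteq\mathcal M_1$ for some open interval $I_1\subseteq I$, then it is zero.
- (b) Every influencer state is free on $\mathcal M$, and $X$ is tangent to $\mathcal M$.

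*Proof.* Among all pairs $(I,\mathcal M)$ with $I\subseteq I_0$ and $x(I)\subseteq\mathcal M$, choose one with $\dim\mathcal M$ least. Shrink it so that $\mathcal M$ is connected, lies in one chart, and is cut out by analytic functions with independent differentials.

(a) Suppose $\psi\not\equiv0$ vanishes on $x(I_1)$. Not all of its derivatives vanish there. Hence some derivative $\chi$ of $\psi$, possibly $\psi$ itself, vanishes on $x(I_1)$ while $d\chi\ne0$ at a point of $x(I_1)$. Near that point, $\{\chi=0\}$ is a hypersurface of $\mathcal M$ containing a piece of the trajectory. This contradicts minimality.

(b) Let $\psi$ be a defining function of $\mathcal M$. The target states are continuously differentiable in time. One-sided differentiation of $\psi(x(t))=0$ gives
$$D\psi\,X+\frac{\partial\psi}{\partial y}\,\dot y(t^\pm)=0 .$$
Subtracting the two equations shows that each component of $\partial\psi/\partial y$ vanishes at a dense set of times, and hence along $x(I)$. Then $D\psi\,X$ vanishes along $x(I)$ as well. By (a), both vanish on $\mathcal M$. ∎

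By (a), finitely many nonzero analytic functions on $\mathcal M$ are simultaneously nonzero at some point of $x(I)$. We may therefore shrink $(I,\mathcal M)$ to avoid their zeros while keeping (a) and (b). In particular, $\mathcal M$ may be taken to be regular.

The next lemma is the main step. Only one of its couplings is assumed nondegenerate, which is what allows competing models to be arbitrary.

**Lemma 5.2.** Let $\mathcal P\subseteq(\mathbb R^n)^m$ be a regular submanifold, and let $O\subseteq\mathbb R^n$ be open and nonempty. Let $F_1$ be a nondegenerate coupling, and let $F_2,\dots,F_m:\mathbb R^n\times O\to\mathbb R^n$ be analytic. Suppose that
$$\big(F_j(z_j,s)-F_j(z_j,s')\big)_{j\in[m]}$$
is tangent to $\mathcal P$ at $z$ for all $z\in\mathcal P$ and $s,s'\in O$. Then one of the following holds.

- (a) The coordinate $z_1$ is free.
- (b) For some $j\ne1$, locally on $\mathcal P$, the coordinate $z_j$ ranges over an open set and $z_1=\Psi(z_j)$ for an analytic diffeomorphism $\Psi$. Moreover,
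$$F_1(\Psi(z),s)-D\Psi(z)F_j(z,s)\quad\text{is independent of }s\in O. \tag{7}$$

*Proof.* Fix $s'$ and subtract $F_j(z,s')$ from $F_j(z,s)$ for every $j$. This preserves nondegeneracy of $F_1$, and $(F_j(z_j,s))_j$ is now itself tangent to $\mathcal P$.

Let $r(J)$ be the rank of $z_J$. Suppose that $z_1$ is not free. Then there is an inclusion-minimal set $J\subseteq[m]\setminus\{1\}$ with
$$r(J\cup\{1\})<r(J)+n .$$
Locally, the image of $\mathcal P$ under $z_{J\cup\{1\}}$ is a submanifold $\mathcal Q$, and $(F_j(z_j,s))_{j\in J\cup\{1\}}$ is tangent to it.

*First, $z_1$ is a function of $z_J$.* Suppose instead that $r(J\cup\{1\})>r(J)$. Then each point of $\mathcal Q$ lies on an analytic arc in $\mathcal Q$ along which $z_1$ moves and $z_J$ is fixed. Since $z_1$ is not free on $\mathcal Q$, some local defining function $\psi$ of $\mathcal Q$ has $\partial_1\psi\ne0$ on a short such arc. Tangency gives
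$$\partial_1\psi\,F_1(z_1,\cdot)=-\sum_{j\in J}\partial_j\psi\,F_j(z_j,\cdot).$$
Along the arc, the right side stays in the span of the components of the fixed functions $F_j(z_j,\cdot)$. This contradicts condition 2 of Definition 2.1. Hence $r(J\cup\{1\})=r(J)$. Also $J\ne\emptyset$, since otherwise $z_1$ is locally constant and $F_1(z_1,\cdot)=0$, contrary to condition 1.

*Second, $z_J$ ranges over an open set.* For each $j\in J$, minimality gives
$$r(J)=r(J\cup\{1\})\ge r\big((J\setminus\{j\})\cup\{1\}\big)=r(J\setminus\{j\})+n .$$
So every $z_j$ is free on the image of $z_J$, and $r(J)=n|J|$. Thus $\mathcal Q$ is locally a graph $z_1=\Psi(z_J)$ over an open set. The same display shows that $(z_{J\setminus\{j\}},z_1)$ has rank $n|J|$, so every $\partial_j\Psi$ is invertible. Tangency now reads
$$F_1(\Psi(z_J),s)=\sum_{j\in J}\partial_j\Psi(z_J)\,F_j(z_j,s). \tag{8}$$

*Third, $J$ has one element.* Suppose, after relabeling, that $2,3\in J$. Let $\Gamma\triangleq(\partial_2\Psi)^{-1}$, and let $\partial_e$ denote differentiation with respect to $z_3$ in a fixed direction $e\ne0$. Multiply (8) by $\Gamma$ and apply $\partial_e$. The term $F_2(z_2,s)$ drops out.

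Now freeze $z_j$ for all $j\in J\setminus\{2\}$. Let $U$ be the finite-dimensional span of the components of these $F_j(z_j,\cdot)$ and of $D_zF_3(z_3,\cdot)e$. For all nearby $z_2$,
$$\Gamma\,D_zF_1(\Psi,\cdot)\,\partial_3\Psi\,e+(\partial_e\Gamma)\,F_1(\Psi,\cdot)\in U^n .$$
Let $z_2(\tau)$ solve $dz_2/d\tau=\Gamma\,\partial_3\Psi\,e$. The corresponding curve $z_1(\tau)=\Psi$ has velocity $\partial_3\Psi\,e\ne0$. Therefore $\Phi(\tau)\triangleq F_1(z_1(\tau),\cdot)$ satisfies
$$\frac{d\Phi}{d\tau}=-\Gamma^{-1}(\partial_e\Gamma)\,\Phi+b(\tau),\qquad b(\tau)\in U^n,$$
where the matrix coefficient does not depend on $s$. By variation of constants, every component of $\Phi(\tau)$ lies in the span of $U$ and the components of $\Phi(0)$. This again contradicts condition 2.

Hence $J=\{j\}$, and (8) gives (7). ∎

For the interaction model of [1], the remaining change of coordinates must be the identity.

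**Lemma 5.3.** Let $n\ge2$. Let $F_1$ and $F_j$ be the couplings of gains $g_1$ and $g_j$, with $g_1$ nondegenerate. If a local analytic diffeomorphism $\Psi$ satisfies (7), then $\Psi$ is the identity.

*Proof.* By analyticity, (7) holds for all $s\in\mathbb R^n$. Suppose that $z'\triangleq\Psi(z)\ne z$. Put
$$A\triangleq D\Psi(z),\quad v\triangleq A(z-z')\ne0,\quad \alpha(\sigma)\triangleq g_1(z',z'-\sigma),\quad \beta(\sigma)\triangleq g_j(z,z'-\sigma).$$
Comparing (7) at $s=z'-\sigma$ and at $s=z'$ gives
$$\alpha(\sigma)\sigma-\beta(\sigma)(v+A\sigma)=-\beta(0)v .$$
Take the exterior product with $v+A\sigma$, set $\sigma=te$ with $e$ not parallel to $v$, and divide by $t$. This yields
$$\alpha(te)\,(e\wedge v+t\,e\wedge Ae)=-\beta(0)\,v\wedge Ae ,$$
which also holds at $t=0$ by continuity. Taking the inner product with $e\wedge v$ shows that $\alpha(te)(1+\kappa t)=\alpha(0)$ for some $\kappa\in\mathbb R$ and all real $t$. If $\kappa\ne0$, the value $t=-1/\kappa$ gives $\alpha(0)=0$. In either case, $\alpha(te)=\alpha(0)$ for all $t$.

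Such directions $e$ are dense because $n\ge2$. So $g_1(z',\cdot)$ is constant, and $F_1(z',\cdot)$ is affine. The same holds for all points near $z'$, which contradicts nondegeneracy. ∎

**Theorem 5.4.** Let $n\ge2$, and let $\Sigma$ satisfy Assumptions 3.1–3.3. Take its record along a rich path, such as the one produced by (6), on an arbitrarily short interval $[0,t_f]$. Then $\Sigma^*$ reproduces the record. Every analytic network $\Sigma'$ that reproduces the record has at least as many targets as $\Sigma^*$. If it has the same number, then $\Sigma'=\Sigma^*$. That is, after relabeling, the two have the same graph and initial states, and their gains, drifts, and sensors agree everywhere.

*Proof.* The first claim was shown in Section IV-A. Join $\Sigma$ and $\Sigma'$ along their influencers to form one network on $L\cup T\cup T'$, with no edges between $T$ and $T'$. Let $I_0$ be an initial interval on which nodes with distinct initial states remain distinct. Apply Lemma 5.1 to the joint trajectory.

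Put two nodes in the same cell if their states agree identically on $\mathcal M$. Nodes in one cell then have a common initial state. Regard $\mathcal M$ as a submanifold in the cell coordinates $z_C$, and shrink it so that it is regular. By Lemma 5.1(a), shrinking does not change the cells. By Lemma 5.1(b), each influencer is a free singleton cell. Since $X$ is tangent to $\mathcal M$, its component along a target cell is given on $\mathcal M$ by (5), for any node $a$ of that cell.

*Step 1: Every cell that contains a node of $\Sigma$ is free.* By Assumption 3.2, it suffices to cross one edge of $\Sigma$. Let $a\in T$ and $b\in\mathcal N_a$ lie in distinct cells $B$ and $C$, with $z_C$ free. Locally $\mathcal M=O\times\mathcal P$, where $z_C\in O$ and $\mathcal P$ is regular.

For $z\in\mathcal P$, subtract the values of $X$ at $(s,z)$ and $(s',z)$, and discard the $C$ component. The result is tangent to $\mathcal P$. By (5), it has the form required in Lemma 5.2, with the zero coupling for influencer cells. The coupling for $B$ has gain $g_{aC}$, which is nondegenerate by Assumption 3.3.

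If $z_B$ were not free, Lemmas 5.2 and 5.3 would give $z_B=z_{B'}$ on an open subset of $\mathcal M$ for another cell $B'$. This identity would extend to all of $\mathcal M$, contrary to the definition of the cells.

*Step 2: The cells induce $\pi^*$ on the nodes of $\Sigma$.* Let $\pi$ be the induced partition. By Step 1, the state of $\Sigma$ ranges over an open subset of $\Delta_\pi$ on $\mathcal M$. Targets in a common cell have the same $X_a$ on that subset, and hence on $\Delta_\pi$. Thus $\pi$ is balanced.

The trajectory of $\Sigma$ meets $\Delta_\pi$, so $x(0)\in\Delta_\pi$ and $\pi$ refines $\pi^*$. Conversely, the trajectory lies in $\Delta_{\pi^*}$. By Lemma 5.1(a), nodes in one cell of $\pi^*$ therefore agree on $\mathcal M$. Hence $\pi=\pi^*$.

*Step 3: Every visible cell contains a target of $\Sigma'$.* Let $C$ be a cell that meets $T$ but not $T'$. We can move $z_C$ alone within $\mathcal M$, and this leaves the state $x'$ of $\Sigma'$ unchanged.

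The two outputs agree along the trajectory, so $\phi(x)=\phi'(x')$ on $\mathcal M$. It follows that $\phi|_{\Delta_{\pi^*}}$ does not depend on $z_C$, first on an open set and then everywhere. Similarly, suppose that a cell $B$ contains both $a\in T$ and $a'\in T'$. Then $X_a(x)=X'_{a'}(x')$ on $\mathcal M$. Hence (5) does not depend on $z_C$, and $g_{BC}\equiv0$.

Thus every target cell on which the quotient sensor depends meets $T'$. So does every target cell of $\Sigma$ that acts, in the quotient, on a cell meeting $T'$. The claim follows by induction on the definition of visibility, and it gives the lower bound on $|T'|$.

*Step 4: The case of equality.* Each visible cell now contains exactly one node of $T'$, and these nodes exhaust $T'$. Label them by their cells. On $\mathcal M$, the networks $\Sigma'$ and $\Sigma^*$ have the same state, and by Step 1 this state ranges over an open set. Their vector fields and sensors agree on that set, and hence everywhere. By the observation after (5), their drifts and gains agree, so their graphs agree. Their trajectories coincide on $I$ and solve the same equation, so they also coincide at $t=0$. ∎

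**Corollary 5.5.** Let $n\ge2$. Two networks that satisfy Assumptions 3.1–3.3, and whose trajectories exist along a given rich path, have the same record if and only if they have the same reduced network. In particular, among such networks with distinct initial states and all targets visible, the record determines the whole network, with no prior bound on its size.

*Proof.* If the records agree, Theorem 5.4 shows that each reduced network has at most as many targets as the other. The case of equality then applies. The converse follows from Section IV-A. ∎

**Remark 5.6.** Steps 1 and 2 with $\Sigma'=\Sigma$ show that an analytic function vanishing along the trajectory vanishes on $\Delta_{\pi^*}$. Hence every analytic regressor $Y$ whose components are linearly independent on $\Delta_{\pi^*}$ satisfies $\int_0^{t_f}Y(x)Y(x)^\top dt\succ0$. Under the hypotheses of Theorem 5.4, the input (6) thus guarantees the finite excitation condition assumed in concurrent learning [19].

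Without the directional form, the coordinates of each target can be changed at will, but the graph can still be recovered. A *pairwise network* is defined as in Section III, with each term $g_{ab}(x_a,x_b)(x_a-x_b)$ replaced by an arbitrary coupling $F_{ab}(x_a,x_b)$. It has the edge $(b,a)$ when $F_{ab}$ depends on its second argument. A target is visible if $\phi$ depends on it or if it acts on a visible target. Following [20], two distinct targets are in *generalized synchrony* if $x_a(t)=\Psi(x_b(t))$ on an open time interval, where here $\Psi$ is a local analytic diffeomorphism.

**Theorem 5.7.** Let $n\ge1$, and let $\Sigma$ be an analytic pairwise network driven by a rich path. Suppose that Assumption 3.2 holds, every edge coupling is nondegenerate, every target is visible, and no two targets are in generalized synchrony. Then every analytic pairwise network that reproduces the record has at least $|T|$ targets. If it has exactly $|T|$, its graph is isomorphic to that of $\Sigma$ by a map fixing the influencers.

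*Proof.* Join the two networks as before, and take a regular $\mathcal M$ from Lemma 5.1. Put distinct nodes $a,b$ in one cell if $x_a$, $x_b$, and $(x_a,x_b)$ all have rank $n$ on $\mathcal M$. This defines a partition. Influencers are singletons because they are free.

Choose a representative of each cell, from $\Sigma$ when possible, and let $z_C$ be its state. After shrinking, every $b\in C$ satisfies $x_b=\Psi_b(z_C)$ for a local analytic diffeomorphism $\Psi_b$. By hypothesis, each cell therefore contains at most one node of $\Sigma$. Use the $z_C$ as coordinates.

If $a$ represents the target cell $B$, then the $B$ component of $X$ depends on $z_C$, for $C\ne B$, only through $\sum_{b\in C}F_{ab}(z_B,\Psi_b(z_C))$. Across an edge of $\Sigma$, this sum is the nondegenerate coupling of that edge. The definition of the cells excludes alternative (b) of Lemma 5.2. Thus the induction in Step 1 shows that every cell meeting $\Sigma$ is free.

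On $\mathcal M$ we have $\phi=\phi'$. If $a\in T$ and $a'\in T'$ share a cell, tangency also gives $X'_{a'}=D\Psi_{a'}(x_a)X_a$. A target of $\Sigma$ whose cell misses $T'$ can be moved without changing $x'$. So it affects neither $\phi$ nor any such $X_a$. As in Step 3, the cell of every visible target meets $T'$, and $|T'|\ge|T|$.

In the case of equality, the cells define a bijection $a\mapsto a'$ fixing $L$, and all cell coordinates are free. For $b\ne a$, differentiation gives
$$\partial_{b'}X'_{a'}\,D\Psi_{b'}=D\Psi_{a'}\,\partial_bX_a$$
on an open set. By analyticity, $(b,a)$ is an edge exactly when $(b',a')$ is. ∎

**Remark 5.8.** Under the other hypotheses of Theorem 5.7, generalized synchrony cannot occur unless two edges with a common source have couplings related by (7). Indeed, if no two do, apply Lemma 5.1 to $\Sigma$ on any time interval. Lemma 5.2 then makes each node free in turn, so $\mathcal M$ is open. Lemma 5.1(a) excludes any relation $x_a=\Psi(x_b)$ on that interval.

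We now return to (3) and consider inexact data.

**Theorem 5.9.** Assume the hypotheses of Theorem 5.4.

- (a) Let $\mho$ be a search space containing $\Sigma^*$. For every $\varepsilon>0$ there is $\delta_0>0$ such that, for $\delta\le\delta_0$, every estimate $\widehat\Sigma$ has exactly the graph of $\Sigma^*$ after relabeling. Its initial states are within $\varepsilon$ of those of $\Sigma^*$. Its gains, drifts, and sensor are within $\varepsilon$ of those of $\Sigma^*$ on the ball of radius $1/\varepsilon$.
- (b) Let $\Sigma_\theta$, $\theta\in\mathbb R^p$, be networks with as many targets as $\Sigma^*$, each with bounded gains and drifts. Suppose that their initial states are analytic in $\theta$ and their functions are jointly analytic in $\theta$ and the states. Let $\mathcal L(\theta)\triangleq\int_0^{t_f}\|w_\theta-w\|^2dt$. Let $\mathcal E(\theta)$ be the least, over labelings, of the sum of squared distances from the initial states and functions of $\Sigma_\theta$ to those of $\Sigma^*$, using the $L^2$ norm on a fixed ball for functions. Then on each compact set of parameters, $\mathcal E\le c\,\mathcal L^\lambda$ for some $c,\lambda>0$.

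*Proof.* (a) Suppose that the claim fails for estimates $\widehat\Sigma_k$ with $\delta_k\to0$. Pass to a subsequence with a fixed target set and a fixed edge set $\widehat E$ that converges to some $\Sigma'\in\mho$.

The paths witnessing consistency converge uniformly to $y$. By the common bounds and Grönwall's inequality, the corresponding target trajectories are uniformly bounded and uniformly Lipschitz. Each limit solves the equation of $\Sigma'$, so they converge to its unique trajectory. Likewise, the outputs of $\Sigma^*$ along the paths actually followed converge uniformly to $w$. The sampling times become dense and the errors vanish, so $\Sigma'$ reproduces the record.

Since $\Sigma^*$ is consistent, $\Sigma'$ has no more targets than $\Sigma^*$. Theorem 5.4 gives $\Sigma'=\Sigma^*$. Every edge of the limit belongs to $\widehat E$, and by the choice of estimate $\widehat E$ has no more edges than $\Sigma^*$. The graphs therefore agree. Together with convergence, this contradicts the assumed failure.

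(b) Solutions of (3) depend analytically on $\theta$, uniformly on $[0,t_f]$, so $\mathcal L$ is analytic. The squared distance $\mathcal E_\sigma$ for each labeling $\sigma$ is also analytic. By Theorem 5.4, $\prod_\sigma\mathcal E_\sigma$ vanishes wherever $\mathcal L$ does.

Łojasiewicz's inequality [21] states that if $\psi_1,\psi_2$ are analytic on $\mathbb R^p$ and $\psi_2$ vanishes on the zero set of $\psi_1$, then on each compact set $|\psi_2|\le c|\psi_1|^\lambda$ for some $c,\lambda>0$. Apply it to $\psi_1=\mathcal L$ and $\psi_2=\prod_\sigma\mathcal E_\sigma$, and bound $\mathcal E$ by the geometric mean of the $\mathcal E_\sigma$. ∎

Part (b) needs neither a convex loss nor unique weights. A small loss on one short record already forces the learned functions to be close to the true ones.

## VI. Examples

The following examples illustrate the results and the role of the hypotheses.

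*Constant and Gaussian gains.* Let one influencer act on $m$ targets with distinct initial states, zero drift, and sensor $w=\sum_{a\in T}x_a$. Join the targets by any undirected graph. If every edge has the same constant gain $g$, then $\dot w=g(w-my)$. All $2^{m(m-1)/2}$ graphs then give the same record for every input. Now let $n\ge2$, and use the gain $0.1\exp(-10^{-6}\|z-s\|^2)$ from the simulation in [1]. By Proposition 2.2 and Corollary 5.5, these graphs give pairwise different records along any rich path.

*The WL limit.* Keep this Gaussian gain and sensor, and take eight targets at two initial positions. Join them either in one 8-cycle or in two 4-cycles, with the positions alternating along each cycle. Both networks reduce to the same two-target network. No input and no learning architecture can distinguish them.

*Sinusoidal probing.* Suppose that $y$ is analytic on $\mathbb R$, as is any finite sum of sinusoids. If the gains and drifts are bounded, then $w$ is analytic on $\mathbb R$. Take one isolated target with drift $\mathbf e_1$, initial state $0$, and sensor $\phi'(z)=w(\mathbf e_1^\top z)$. This model reproduces the record. So Theorem 5.4 fails for every such path when $\Sigma^*$ has two or more targets.

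*Scalar states.* For $n=1$, every coupling can be written as $F(z,z)+g(z,s)(z-s)$. Replacing a target state $x_a$ by $x_a+1$ then gives another network of the form (3) with the same record. Thus $n\ge2$ is necessary in Theorem 5.4, although Theorem 5.7 still applies to the graph.

*Unreachable targets.* A motionless target on which no node acts can be absorbed into the drifts and the sensor. Assumption 3.2 therefore cannot be dropped.

## VII. Conclusion

For analytic influence networks in dimension at least two, with nondegenerate gains and reachable targets, one short record determines exactly the WL reduction of the network. The WL limit is therefore a property of the learning problem itself. When the initial states are distinct and every target is visible, one influencer and one scalar sensor determine the entire network.

These results concern identifiability and give no tracking guarantee. The constants in Theorem 5.9 are not explicit, and the estimator is not claimed to be computationally efficient. Open problems include how the required precision grows with the distance from the sensor, and which degenerate nonlinear couplings remain identifiable.

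## References

[1] M. L. Gardenswartz, B. C. Fallin, C. F. Nino, and W. E. Dixon, "Collaborative indirect influencing and control on graphs using graph neural networks," arXiv:2507.14409, 2025.

[2] R. A. Licitra, Z. I. Bell, and W. E. Dixon, "Single-agent indirect herding of multiple targets with uncertain dynamics," *IEEE Trans. Robot.*, vol. 35, 2019.

[3] W. Azizian and M. Lelarge, "Expressive power of invariant and equivariant graph neural networks," in *Proc. ICLR*, 2021.

[4] H. J. van Waarde, P. Tesi, and M. K. Camlibel, "Topology identification of heterogeneous networks: Identifiability and reconstruction," *Automatica*, vol. 123, 2021; arXiv:1909.11054.

[5] R. Vizuete and J. M. Hendrickx, "Nonlinear network identifiability with full excitations," arXiv:2405.07636, 2024.

[6] M. Vanelli and J. M. Hendrickx, "Local identifiability of networks with nonlinear node dynamics," arXiv:2412.08472, 2024.

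[7] N. Kiran and T. Pereira, "Unique reconstruction from mean-field measurements," arXiv:2506.00301, 2025.

[8] M. Tyloo and R. Delabays, "System size identification from sinusoidal probing in diffusive complex networks," *J. Phys. Complex.*, vol. 2, 2021.

[9] F. Albertini and E. D. Sontag, "For neural networks, function determines form," *Neural Netw.*, vol. 6, 1993.

[10] C. Fefferman, "Reconstructing a neural net from its output," *Rev. Mat. Iberoam.*, vol. 10, 1994.

[11] R. Joly, "Observation and inverse problems in coupled cell networks," *Nonlinearity*, vol. 25, 2012.

[12] H. J. Sussmann, "Existence and uniqueness of minimal realizations of nonlinear systems," *Math. Syst. Theory*, vol. 10, 1977.

[13] E. D. Sontag and Y. Wang, "Uniformly universal inputs," in *Analysis and Design of Nonlinear Control Systems*. Springer, 2008.

[14] I. Stewart, M. Golubitsky, and M. Pivato, "Symmetry groupoids and patterns of synchrony in coupled cell networks," *SIAM J. Appl. Dyn. Syst.*, vol. 2, 2003.

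[15] S. Zhang, M. Cao, and M. K. Camlibel, "Upper and lower bounds for controllable subspaces of networks of diffusively coupled agents," *IEEE Trans. Autom. Control*, vol. 59, 2014.

[16] J. Xiao, R. Lambiotte, and H. Kori, "Latent resonances in oscillator networks," arXiv:2611.18031, 2026.

[17] N. Cuneo and J.-P. Eckmann, "Controlling general polynomial networks," *Commun. Math. Phys.*, vol. 328, 2014.

[18] N. Cuneo, J.-P. Eckmann, M. Hairer, and L. Rey-Bellet, "Non-equilibrium steady states for networks of oscillators," *Electron. J. Probab.*, vol. 23, 2018.

[19] G. Chowdhary and E. Johnson, "Concurrent learning for convergence in adaptive control without persistency of excitation," in *Proc. IEEE Conf. Decis. Control*, 2010.

[20] N. F. Rulkov, M. M. Sushchik, L. S. Tsimring, and H. D. I. Abarbanel, "Generalized synchronization of chaos in directionally coupled chaotic systems," *Phys. Rev. E*, vol. 51, 1995.

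[21] E. Bierstone and P. D. Milman, "Semianalytic and subanalytic sets," *Publ. Math. IHÉS*, vol. 67, 1988.
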